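\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Private Federated Online Prediction from Experts:\\
A Short Proof of the Regret Speed-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit differentially private federated online prediction from experts against \emph{stochastic adversaries}. The main theorem of Gao, Huang and Yang (2024) for this problem shows that collaboration among $m$ clients lowers the per-client regret at a small communication cost. Its proof rests on variance reduction along binary trees. We obtain the same privacy, regret and communication guarantees \emph{without variance reduction}, and save a factor $\log T$ in the regret. Our algorithm, \textbf{Fed-Softmax-FW}, accumulates minibatch gradients, samples one expert from their softmax, and takes a Frank--Wolfe step towards it. Privacy, optimization error and sampling error each follow from one elementary inequality for the softmax.
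\end{abstract}

\section{Introduction}

In federated online prediction from experts (OPE), $m$ clients choose mixtures of $d$ experts for $T$ rounds and share what they learn through a server. \citet{gao} initiated the study of this problem under differential privacy (DP). Their Theorem~1 concerns IID losses that are convex, $\alpha$-Lipschitz and $\beta$-smooth in the $\ell_1$ norm. It gives an $\varepsilon$-DP algorithm, Fed-DP-OPE-Stoch, whose per-client regret and communication cost are, respectively,
\begin{equation}\label{eq:target}
O\Bigg((\alpha+\beta)\log T\sqrt{\frac{T\log d}{m}}
+\frac{\sqrt{\alpha\beta T}\,\log d\,\log T}{m^{1/4}\sqrt{\varepsilon}}\Bigg)
\quad\text{and}\quad
O\Bigg(m^{5/4}d\sqrt{\frac{T\varepsilon\beta}{\alpha\log d}}\Bigg).
\end{equation}

That proof builds on the private Frank--Wolfe method of \citet{asi21}. Samples are spread over a sequence of binary trees, and gradient estimates are corrected during a depth-first traversal. The analysis tracks the reuse of each sample, proves a sub-Gaussian bound by induction on depth, and integrates the tails of sums of Laplace variables. Most of this work serves to make \emph{every} gradient estimate accurate, which prompts a question:
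\begin{center}
\emph{Can the speed-up be proved without estimating any single gradient accurately?}
\end{center}
It can. Our contributions are the following.

\begin{itemize}
\item \textbf{A short proof of the speed-up.} We attain \eqref{eq:target} with a simpler algorithm in the same model (Corollary~\ref{cor:main}). Each loss contributes at most one gradient. The analysis uses two telescoping sums and a leave-one-out identity, and it invokes no outside theorem on optimization or privacy. We make explicit two provisos that the original statement also needs: the cost of the first round, and a condition implied by its trees having nonnegative depth (Remark~\ref{rem:provisos}).

\item \textbf{Slightly stronger guarantees.} Both regret terms lose their factor $\log T$. The small-$\beta$ and central-DP results of \citet{gao} follow from the same bound by changing parameters (Corollary~\ref{cor:other}).
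\end{itemize}

Table~\ref{tab:comp} compares the two proofs. The closest earlier technique is the private mirror descent of \citet{gonzalez}; Appendix~\ref{app:related} discusses it and credits the other ingredients. As a separate by-product, Appendix~\ref{app:tree} gives a short analysis of Fed-DP-OPE-Stoch itself.

\begin{table}[h]
\centering\small
\caption{Comparison of the Two Proofs}\label{tab:comp}
\begin{tabular}{lll}
\toprule
 & Fed-DP-OPE-Stoch \citep{gao} & Fed-Softmax-FW (\textbf{Theorem~\ref{thm:main}})\\
\midrule
Gradient estimates & recursive, along binary trees & minibatch averages\\
Privacy accounting & by tree and by depth & one likelihood ratio\\
Sampling error & sub-Gaussian induction on depth & leave-one-out identity\\
Laplace noise & tail bounds for sums & the same identity\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Federated online prediction from experts.}
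Let $d,T\ge2$ and $\alpha,\beta,\varepsilon>0$. Let $\mathcal X$ be the probability simplex in $\mathbb R^d$, with vertices $c_1,\dots,c_d$. In round $t$, client $i$ plays $x_{i,t}\in\mathcal X$ and then observes a loss function $l_{i,t}$. Every loss $l$ is convex and satisfies
\[
\|\nabla l(x)\|_\infty\le\alpha,\qquad
\|\nabla l(x)-\nabla l(y)\|_\infty\le\beta\|x-y\|_1\qquad(x,y\in\mathcal X).
\]
A stochastic adversary draws the $mT$ losses IID. Write $L=\Eb[l]$ and let $x^\star$ minimize $L$ on $\mathcal X$. As in the proof of \citet{gao}, the per-client regret is
\[
\Reg(T,m)=\frac1m\sum_{i=1}^m\sum_{t=1}^T\Eb\big[L(x_{i,t})-L(x^\star)\big].
\]
All our bounds also hold against the best expert, or mixture, in hindsight (Appendix~\ref{app:hindsight}).

\medskip\noindent\textbf{Differential privacy.}
We use the privacy notion of \citet[Definition~1]{gao}.

\begin{definition}[$\varepsilon$-DP]\label{def:dp}
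An algorithm is $\varepsilon$-DP if replacing one loss $l_{i,t}$, in any loss sequence, changes the probability of any event about $(x_{1,1},\dots,x_{m,T})$ by a factor of at most $e^\varepsilon$.
\end{definition}

\noindent\textbf{Communication model.}
Between rounds, clients may exchange messages with the server synchronously and without delay. The cost is the total number of scalars sent.

\medskip\noindent\textbf{Laplace noise.}
Let $\xi\in\mathbb R^d$ have IID $\mathrm{Lap}(\lambda)$ coordinates, with $\xi=0$ if $\lambda=0$. A union bound gives $\Pb[\|\xi\|_\infty>\lambda(\log d+u)]\le e^{-u}$ for $u\ge0$, so
\begin{equation}\label{eq:lap}
\Eb\|\xi\|_\infty^2\le\lambda^2(\log^2d+2\log d+2)\le9\lambda^2\log^2d.
\end{equation}

\noindent\textbf{The softmax.}
For $S\in\mathbb R^d$, define $q(S)\in\mathcal X$ and $\Phi(S)\in\mathbb R$ by
\[
q_n(S)=\frac{e^{-S_n}}{\sum_re^{-S_r}},\qquad \Phi(S)=-\log\sum_re^{-S_r}.
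\]
Then $\Phi(0)=-\log d$, and $\Phi(S)\le\min_nS_n\le\ip{S}{x}$ for all $x\in\mathcal X$.

\begin{lemma}\label{lem:softmax}
For all $S,h\in\mathbb R^d$ and $n\in[d]$:
\begin{enumerate}
\item[(a)] $q_n(S+h)\le e^{2\|h\|_\infty}q_n(S)$;
\item[(b)] $\ip{h}{q(S+h)}\le\Phi(S+h)-\Phi(S)$;
\item[(c)] $\ip{h}{q(S)-q(S+h)}\le\|h\|_\infty^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numerator and denominator of $q_n$ each change by a factor of at most $e^{\|h\|_\infty}$, which gives (a). Let $f(u)=\Phi(S+uh)$. Then $f'(u)=\ip{h}{q(S+uh)}$, and $-f''(u)$ is the variance of $h_n$ under $n\sim q(S+uh)$, so $0\le-f''\le\|h\|_\infty^2$. Hence $f'(1)\le f(1)-f(0)$, which is (b), and $f'(0)-f'(1)\le\|h\|_\infty^2$, which is (c).
\end{proof}

\section{Federated OPE with Stochastic Adversaries}

\subsection{Intuition behind Algorithm Design}

Frank--Wolfe suits private optimization because each step reveals only one vertex. The usual choice is the best vertex for the current gradient, and finding it requires an accurate estimate of that gradient. The convergence proof asks for less: the chosen vertices need only compete with the fixed point $x^\star$ \emph{on average over the steps}.

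This is itself an experts problem. Exponential weights solves it from noisy gradients, with a statistical error governed by the total number of samples rather than the batch size. Moreover, drawing a vertex from the exponential weights is already private. A single random draw therefore replaces both the variance reduction and the noisy minimization.

\subsection{Algorithm Design}

Fed-Softmax-FW has two parameters. The first, $\kappa\in(0,\sqrt m\,]$, sets the number of steps. The second, $\lambda\ge0$, is the scale of the noise added by clients. Definition~\ref{def:dp} is met even with $\lambda=0$; we allow $\lambda>0$ to retain the client-side perturbation of \citet{gao}.

\medskip\noindent\textbf{Phases.}
Let $P=\lfloor\log_2T\rfloor+1$. Phase $p\in[P]$ consists of the rounds $t\le T$ with $2^{p-1}\le t<2^p$. All clients play $c_1$ in phase~1. Before each later phase they run Algorithm~\ref{alg:main} on the $N=m2^{p-2}$ losses of the preceding phase.

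\medskip\noindent\textbf{Batches and learning rate.}
In phase $p\ge2$, set
\begin{gather*}
K=\big\lceil\kappa\,2^{(p-2)/2}\big\rceil,\qquad
b=\lfloor N/K\rfloor,\qquad
V=\frac{4\alpha^2}{b}+\frac{9m\lambda^2\log^2d}{b^2},\\
\eta=\min\Bigg\{\sqrt{\frac{\log d}{VK^3}},\ \frac{\varepsilon b}{4\alpha K^2}\Bigg\}.
\end{gather*}
Since $K\le\lceil\sqrt N\rceil\le N$, we have $b\ge N/(2K)$. Fix in advance, by their indices $(i,t)$, disjoint batches $\mathcal B_1,\dots,\mathcal B_K$ of $b$ losses each from the preceding phase.

\begin{algorithm}[h]
\caption{Fed-Softmax-FW: phase $p\ge2$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $y_0=c_1$ and $S_0=0$.
\FOR{$k=1$ to $K$}
\STATE \textbf{Client $i$:} send $v_{i,k}=\xi_{i,k}+\sum_{t:\,l_{i,t}\in\mathcal B_k}\nabla l_{i,t}(y_{k-1})$, with fresh $\xi_{i,k}\sim\mathrm{Lap}(\lambda)^{\otimes d}$.
\STATE \textbf{Server:} set $g_k=\frac1b\sum_iv_{i,k}$ and $S_k=S_{k-1}+\eta k\,g_k$.
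\STATE \textbf{Server:} draw $w_k=c_n$ with probability $q_n(S_k)$, and broadcast $n$.
\STATE \textbf{Client $i$:} set $y_k=(1-\gamma_k)y_{k-1}+\gamma_kw_k$, where $\gamma_k=\frac2{k+1}$.
\ENDFOR
\STATE All clients play $y_K$ throughout phase $p$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
Let $0<\kappa\le\sqrt m$, $\lambda\ge0$ and $R=3\kappa\sqrt T+\lfloor\log_2T\rfloor$. Then Fed-Softmax-FW (i) is $\varepsilon$-DP, (ii) has
\[
\Reg(T,m)=O\Bigg(\alpha+\alpha\sqrt{\frac{T\log d}{m}}+\frac{\beta\sqrt T}{\kappa}
+R\bigg(\frac{\alpha\log d}{m\varepsilon}+\frac{\lambda\log^{3/2}d}{\sqrt m}\bigg)\Bigg),
\]
and (iii) communicates at most $m(d+1)R$ scalars.
\end{theorem}

\begin{proof}[Proof of the DP guarantee and communication cost]
Fix the Laplace noise and a candidate sequence of broadcast vertices for all phases. The vertices determine every $y_k$, and the probability of the sequence is the product of the corresponding entries of the vectors $q(S_k)$. A given loss lies in at most one batch. Replacing it moves each of the $K$ vectors $S_k$ of that phase by at most $2\alpha\eta K/b$ in $\|\cdot\|_\infty$, and leaves the other phases unchanged. By Lemma~\ref{lem:softmax}(a), the product changes by a factor of at most $\exp(4\alpha\eta K^2/b)\le e^\varepsilon$. Averaging over the noise proves (i), since the decisions are functions of the broadcasts.

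Each step costs $m(d+1)$ scalars. The total number of steps is $\sum_{p=2}^P\lceil\kappa2^{(p-2)/2}\rceil\le R$, which proves (iii).
\end{proof}

\begin{proof}[Proof of the regret upper bound]
Fix a phase $p\ge2$. Write $D_k=L(y_k)-L(x^\star)$, $\nabla_k=\nabla L(y_{k-1})$ and $A_k=k(k+1)/2$.

\medskip\noindent\textbf{Step 1: reduce to linear losses.}
Smoothness, $\|w_k-y_{k-1}\|_1\le2$ and convexity give
\begin{align*}
D_k&\le D_{k-1}+\gamma_k\ip{\nabla_k}{w_k-y_{k-1}}+2\beta\gamma_k^2\\
&\le(1-\gamma_k)D_{k-1}+\gamma_k\ip{\nabla_k}{w_k-x^\star}+2\beta\gamma_k^2.
\end{align*}
Multiply by $A_k$ and sum. Since $A_k(1-\gamma_k)=A_{k-1}$, $A_k\gamma_k=k$ and $A_0=0$,
\begin{equation}\label{eq:fw}
A_KD_K\le\sum_{k=1}^Kk\ip{\nabla_k}{w_k-x^\star}+4\beta K.
\end{equation}
In expectation, $w_k$ may be replaced here by its conditional mean $q(S_k)$.

\medskip\noindent\textbf{Step 2: bound the sum with $g_k$ in place of $\nabla_k$.}
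By Lemma~\ref{lem:softmax}(b), $\eta k\ip{g_k}{q(S_k)}\le\Phi(S_k)-\Phi(S_{k-1})$. The right sides add up to at most $\ip{S_K}{x^\star}+\log d$, so
\begin{equation}\label{eq:btl}
\sum_{k=1}^Kk\ip{g_k}{q(S_k)-x^\star}\le\frac{\log d}{\eta}.
\end{equation}

\noindent\textbf{Step 3: bound the cost of this substitution.}
Condition on the batches, noise and draws of steps $1,\dots,k-1$. Then $g_k-\nabla_k=\sum_aY_a$ is a sum of independent centered vectors: $(\nabla l(y_{k-1})-\nabla_k)/b$ for each $l\in\mathcal B_k$, and $\xi_{i,k}/b$ for each client. By \eqref{eq:lap}, $\sum_a\Eb\|Y_a\|_\infty^2\le V$. Both $x^\star$ and $q(S_k-\eta kY_a)$ are independent of $Y_a$, so their inner products with $Y_a$ have mean zero. Lemma~\ref{lem:softmax}(c) therefore gives
\[
\Eb\ip{Y_a}{x^\star-q(S_k)}=\Eb\ip{Y_a}{q(S_k-\eta kY_a)-q(S_k)}\le\eta k\,\Eb\|Y_a\|_\infty^2.
\]
Summing over $a$ and removing the conditioning,
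\begin{equation}\label{eq:loo}
\Eb\ip{\nabla_k-g_k}{q(S_k)-x^\star}\le\eta kV.
\end{equation}

Now insert \eqref{eq:btl} and \eqref{eq:loo} into \eqref{eq:fw}. Using $A_K\ge K^2/2$, $\sum_kk^2\le KA_K$ and the definition of $\eta$,
\[
\Eb D_K\le\frac{2\log d}{\eta K^2}+\eta KV+\frac{8\beta}K
\le3\sqrt{\frac{V\log d}{K}}+\frac{8\alpha\log d}{\varepsilon b}+\frac{8\beta}{K}.
\]
The phase lasts at most $2^{p-1}=2N/m$ rounds, and $b\ge N/(2K)$. Its regret is thus
\[
O\Bigg(\alpha\sqrt{\frac{2^p\log d}{m}}+\frac{\sqrt K\,\lambda\log^{3/2}d}{\sqrt m}
+\frac{K\alpha\log d}{m\varepsilon}+\frac{\beta2^{p/2}}{\kappa}\Bigg).
\]
Over all phases, the values $2^{p/2}$ sum to $O(\sqrt T)$, and the values $\sqrt K\le K$ sum to at most $R$. The first round costs at most $2\alpha$. This proves (ii).
\end{proof}

One choice of parameters now yields the bounds \eqref{eq:target}.

\begin{corollary}[Theorem~1 of \citealp{gao}]\label{cor:main}
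Let $\kappa_0=m^{1/4}\sqrt{\varepsilon\beta/(\alpha\log d)}$ and suppose $\lfloor\log_2T\rfloor\le\kappa_0\sqrt T$. With $\kappa=\min\{\kappa_0,\sqrt m\}$ and $\lambda=2\alpha/\varepsilon$, Fed-Softmax-FW (i) is $\varepsilon$-DP, (ii) has
\[
\Reg(T,m)=O\Bigg(\alpha+(\alpha+\beta)\sqrt{\frac{T\log d}{m}}
+\frac{\sqrt{\alpha\beta T}\,\log d}{m^{1/4}\sqrt\varepsilon}\Bigg),
\]
and (iii) has communication cost $O\big(m^{5/4}d\sqrt{T\varepsilon\beta/(\alpha\log d)}\big)$.
\end{corollary}

\begin{proof}
We have $R\le4\kappa_0\sqrt T$, which gives (iii). The last term in Theorem~\ref{thm:main}(ii) is then at most a constant times
\[
\kappa_0\sqrt T\cdot\frac{\alpha\log^{3/2}d}{\varepsilon\sqrt m}
=\frac{\sqrt{\alpha\beta T}\,\log d}{m^{1/4}\sqrt\varepsilon}.
\]
Finally, $\beta\sqrt T/\kappa\le\beta\sqrt{T/m}+\sqrt{\alpha\beta T\log d}\,/(m^{1/4}\sqrt\varepsilon)$.
\end{proof}

\begin{remark}[The two provisos]\label{rem:provisos}
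The hypothesis $\lfloor\log_2T\rfloor\le\kappa_0\sqrt T$ is implicit in \citet{gao}. Their tree depth in the last phase is $T_1=\frac12\log\big(\kappa_0^22^{P-1}/(P-1)^2\big)$, and $T_1\ge0$ already forces $P-1\le\kappa_0\sqrt T$. Theorem~\ref{thm:main} covers the remaining parameters as well.

The additive $\alpha$ is absorbed by \eqref{eq:target} whenever $m\le T\log d\log^2T$, and no algorithm can avoid it. Indeed, some expert $n$ receives expected average weight at most $1/2$ in round~1. If every loss equals $\alpha(1-x_n)$, the regret is at least $\alpha/2$, whereas the regret bound in \eqref{eq:target} tends to $0$ as $m\to\infty$.
\end{remark}

\begin{remark}[Privacy of the messages]
Definition~\ref{def:dp} concerns the decisions. Lemma~1 of \citet{gao} also argues that the clients' messages are private, one coordinate at a time. Our messages have this property when $\lambda=2\alpha/\varepsilon$. With the broadcasts held fixed, a loss enters at most one message and moves its $n$th coordinate by at most $2\alpha$. The joint density of the $n$th coordinates therefore changes by a factor of at most $e^\varepsilon$. In neither algorithm does this extend to whole vectors, since one loss can move all $d$ coordinates.
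\end{remark}

Two further substitutions into Theorem~\ref{thm:main} recover Corollary~1 of \citet{gao} and the central-DP theorem in their appendix.

\begin{corollary}\label{cor:other}
Let $\lambda=0$.
\begin{enumerate}
\item[(a)] If $\beta=O\big(\frac{\alpha\log d}{\sqrt m\,T\varepsilon}\big)$, then $\kappa=1/\sqrt T$ gives communication cost $O(md\log T)$ and
\[
\Reg(T,m)=O\bigg(\alpha+\alpha\sqrt{\frac{T\log d}m}+\frac{\alpha\log d\log T}{\sqrt m\,\varepsilon}\bigg).
\]
\item[(b)] If $\lfloor\log_2T\rfloor\le m^{1/4}\kappa_0\sqrt T$, then $\kappa=\min\{m^{1/4}\kappa_0,\sqrt m\}$ gives communication cost $O\big(m^{3/2}d\sqrt{T\varepsilon\beta/(\alpha\log d)}\big)$ and
\[
\Reg(T,m)=O\bigg(\alpha+(\alpha+\beta)\sqrt{\frac{T\log d}m}+\sqrt{\frac{\alpha\beta T\log d}{m\varepsilon}}\bigg).
\]
\end{enumerate}
\end{corollary}

\section{Conclusions}

The regret speed-up for private federated OPE with stochastic adversaries does not depend on variance reduction. Once the Frank--Wolfe vertex is drawn from the softmax of the accumulated gradients, the three inequalities of Lemma~\ref{lem:softmax} carry the proof. We have not revisited the results of \citet{gao} on approximate DP or on oblivious adversaries.

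\appendix

\section{Related Work}\label{app:related}

\textbf{Private Frank--Wolfe methods.}
\citet{talwar} privatized the choice of vertex for empirical risk minimization. For population risk, \citet{asi21} introduced the tree estimator, while \citet{bassily} and \citet{han} used other recursive estimators. \citet{asi23} applied private optimization over doubling phases to OPE, and \citet{gao} made this scheme federated. We keep their phases and their pattern of communication.

\medskip\noindent\textbf{Private exponential weights.}
A draw from the softmax is the exponential mechanism of \citet{mcsherry}, and \citet{hsu} used such draws inside no-regret dynamics. Closest to us, \citet{gonzalez} combined exponential weights, vertex sampling and anytime averaging for private optimization on the simplex. They evaluate gradients at sampled approximations of a non-private iterate, and control the resulting bias by extensions of Maurey's lemma. With $N$ samples and approximate DP, their privacy term has order $(N\varepsilon)^{-2/5}$ up to logarithms, or $(N\varepsilon)^{-1/2}$ under second-order smoothness. In Algorithm~\ref{alg:main} the average of the sampled vertices is itself the iterate. No bias arises, and the order $(N\varepsilon)^{-1/2}$ holds under pure DP and ordinary smoothness.

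\medskip\noindent\textbf{Optimization through regret and stability.}
The individual steps of our proof are classical. Inequality \eqref{eq:fw} is the regret view of Frank--Wolfe \citep{abernethy17,abernethy18}. It is closely related to the anytime conversion of \citet{cutkosky}, which \citet{zhang} privatized using additive noise and tree aggregation. Lemma~\ref{lem:softmax} collects standard facts about exponential weights \citep{cbl}. Step~2 is a be-the-leader inequality \citep{kalai}, and Step~3 is a leave-one-out stability argument \citep{bousquet}. Our contribution is to combine them so that the trees become unnecessary.

\section{Supplementary Results}

Section~3 does not depend on this appendix. Both results below use a standard maximal inequality, which also follows from Lemma~\ref{lem:softmax}.

\begin{lemma}\label{lem:max}
Let $Z=\sum_aY_a$ be a finite sum of martingale differences in $\mathbb R^d$ with $\sum_a\Eb\|Y_a\|_\infty^2\le W$. Then $\Eb\max_nZ_n\le2\sqrt{W\log d}$.
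\end{lemma}

\begin{proof}
Lemma~\ref{lem:softmax}(b,c) gives $\Phi(S+h)\ge\Phi(S)+\ip{h}{q(S)}-\|h\|_\infty^2$. Starting from $S=0$, apply this successively with $h=-\theta Y_a$, where $\theta>0$. The linear terms have mean zero, so
$-\theta\,\Eb\max_nZ_n\ge\Eb\,\Phi(-\theta Z)\ge-\log d-\theta^2W$.
Optimize over $\theta$.
\end{proof}

\subsection{Regret against the Best Decision in Hindsight}\label{app:hindsight}

Let $Z=\sum_{i,t}\big(\nabla L(x^\star)-\nabla l_{i,t}(x^\star)\big)$. For every $u\in\mathcal X$, convexity and the optimality condition $\ip{\nabla L(x^\star)}{u-x^\star}\ge0$ give
\[
\sum_{i,t}\big(l_{i,t}(x^\star)-l_{i,t}(u)\big)\le\ip{Z}{u-x^\star}\le\max_nZ_n-\ip{Z}{x^\star}.
\]
By Lemma~\ref{lem:max}, the right side has mean at most $4\alpha\sqrt{mT\log d}$. Also $\Eb\,l_{i,t}(x_{i,t})=\Eb L(x_{i,t})$, because $x_{i,t}$ is independent of $l_{i,t}$. Hence
\[
\frac1m\,\Eb\Big[\sum_{i,t}l_{i,t}(x_{i,t})-\min_{u\in\mathcal X}\sum_{i,t}l_{i,t}(u)\Big]
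\le\Reg(T,m)+4\alpha\sqrt{\frac{T\log d}m}.
\]
A term of this order already appears in each of our bounds.

\subsection{A Short Analysis of Fed-DP-OPE-Stoch}\label{app:tree}

We recall phase $p$ of the algorithm of \citet{gao}. In this subsection $b=2^{p-1}/(p-1)^2$ and $T_1=\lfloor\log_2(\kappa_0\sqrt b)\rfloor$, and batch sizes are rounded up. Each client traverses complete binary trees of depths $j=1,\dots,T_1$ in depth-first order, keeping a gradient estimate at each node.
\begin{itemize}
\item A root averages $b$ fresh gradients at the current iterate. A left child copies its parent.
\item A right child at depth $r$ adds to its parent's estimate the average of $\nabla l(x)-\nabla l(x')$ over $2^{-r}b$ fresh losses. Here $x$ is the current iterate, and $x'$ was the iterate when the parent was entered.
\item At the $k$th leaf of the phase, clients send their estimates with $\mathrm{Lap}(\lambda_j)$ noise in each coordinate, where $\lambda_j=4\alpha2^j/(b\varepsilon)$. The server averages them to get $g_k$ and returns a vertex $w_k$ minimizing $\ip{g_k}{\cdot}$. The iterate $y_k$ is updated as in Algorithm~\ref{alg:main}.
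\end{itemize}
Call a phase \emph{admissible} if $T_1\ge1$ and the preceding phase supplies enough losses for these batches. The procedure is specified only for such phases.

\begin{proposition}
The total regret and communication cost of the admissible phases satisfy \eqref{eq:target}. Their decisions are $2\varepsilon$-DP. Doubling each $\lambda_j$ gives $\varepsilon$-DP and preserves \eqref{eq:target}.
\end{proposition}

\begin{proof}
\textbf{DP guarantee.} Given the earlier broadcasts, a loss at depth $r$ of tree $j$ affects at most $2^{j-r}$ leaves. At each of them it moves its owner's estimate by at most $\Delta=4\alpha2^r/b$ in $\|\cdot\|_\infty$. Fix all noise at such a leaf except the owner's $n$th coordinate. Then $w_k=c_n$ when this coordinate lies below a threshold, and the threshold moves by at most $2\Delta$. The probability changes by a factor of at most $e^{2\Delta/\lambda_j}=\exp(2\varepsilon2^{r-j})$. Multiplying over the affected leaves proves both privacy claims.

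\textbf{Regret and communication cost.} In tree $j$ we have $k\ge2^j-1$, so a step moves the iterate by at most $2^{2-j}$ in $\|\cdot\|_1$. A right child at depth $r$ is entered $2^{j-r}$ steps after its parent, so $\|x-x'\|_1\le2^{2-r}$. Telescoping along the path to leaf $k$ writes $g_k-\nabla_k$ as a sum of martingale differences, one for each loss on the path and one for each client's noise. By \eqref{eq:lap}, Lemma~\ref{lem:max} applies with
\[
W=\frac{4\alpha^2}{mb}+\sum_{r\ge1}\frac{(2\beta\,2^{2-r})^2}{m2^{-r}b}+\frac{9\lambda_{T_1}^2\log^2d}{m}
=\frac{4\alpha^2+64\beta^2}{mb}+\frac{9\lambda_{T_1}^2\log^2d}{m}.
\]
Since $\ip{g_k}{w_k-x^\star}\le0$, applying the lemma to $\pm(g_k-\nabla_k)$ gives $\Eb\ip{\nabla_k}{w_k-x^\star}\le4\sqrt{W\log d}$. The phase has $K=2^{T_1+1}-2=\Theta(\kappa_0\sqrt b)$ steps, so \eqref{eq:fw} yields
\[
\Eb D_K\le4\sqrt{W\log d}+\frac{8\beta}K
=\frac1{\sqrt b}\cdot O\Bigg((\alpha+\beta)\sqrt{\frac{\log d}m}+\frac{\sqrt{\alpha\beta}\,\log d}{m^{1/4}\sqrt\varepsilon}\Bigg).
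\]
The regret bound follows from $\sum_p2^{p-1}/\sqrt b=O(\sqrt T\log T)$. The communication bound follows from $\sum_pK=O(\kappa_0\sqrt T)$. Doubling $\lambda_j$ affects only the constants.
\end{proof}

\end{document}
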